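# Collaborative Filtering from Few Users with Long Histories: A Polynomial-Time Algorithm and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods for implicit feedback are usually guaranteed to learn $K$ topics only from $K^2$ or more users. We ask how many users are really needed. We work with PLSI under a known symmetric Dirichlet prior of total mass $\alpha_0\in[1,K]$, in its Poisson factorization form. The topics are linearly independent, and the data are click counts from polynomially long histories. For any fixed accuracy, we recover all topics in polynomial time from $\tilde O(K+\alpha_0\sqrt K)$ users, which is at most $\tilde O(K^{3/2})$. Exhaustive search needs only $\tilde O(K)$ users. We then prove a matching barrier for low-degree polynomials. For a suitable random topic matrix and $N$ users with $N+K\le\alpha_0\sqrt K/(2L)^{C}$, no polynomial of degree $L$ can predict a simple statistic of three users that accurate topics would reveal. This is evidence for a gap between statistics and computation once users have more than about $\sqrt K$ interests. The barrier follows from a general theorem on noiseless matrix factorization. That theorem also gives low-degree barriers for random $n\times n$ nonnegative factorization beyond rank $n^{2/3}$, and for sparse dictionary learning.

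## 1. Introduction

Many services record which items their users click or buy, but receive no ratings. A standard way to use such logs is Probabilistic Latent Semantic Indexing (PLSI) [2], in which every user mixes $K$ shared topics. Latent Dirichlet Allocation (LDA) [3] and Poisson factorization [4] are its usual Bayesian forms.

Dasgupta [1] proposed fitting this model by the Method of Moments [5, 6], and identified a single weakness: the method needs on the order of $K^2$ users. That requirement comes from a sufficient condition for the tensor power method. The moment identities behind it also assume one topic per user, although the model lets users mix topics. It is therefore unclear whether $K^2$ is a limit of the data, of efficient computation, or of the analysis.

We study this question for long histories, where the number of users is the only scarce resource. The answer depends on the Dirichlet mass $\alpha_0$, which is roughly the number of interests of a user. Up to logarithmic factors, and at fixed accuracy, we prove the following.

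| Method | Number of users |
|---|---|
| Exhaustive search | $K$ suffice |
| Polynomial time | $K+\alpha_0\sqrt K$ suffice |
| Polynomials of polylogarithmic degree, when $\alpha_0\gg\sqrt K$ | $\alpha_0\sqrt K$ are necessary for the prediction task of Section 2.3 |

Earlier algorithms for topic models have polynomial sample bounds under a rank condition [5, 6] or with anchor words [7]. The case $\alpha_0=K$ is the problem of learning a simplex from uniform samples. Anderson, Goyal and Rademacher [8] solved it in polynomial time and related it to independent component analysis (ICA). For ICA based on kurtosis, Auddy and Yuan [9] showed that about $K$ samples suffice statistically and about $K^2$ suffice efficiently. Nearly linear sample bounds are known for dictionaries with exactly sparse coefficients and $O(\sqrt K)$ nonzeros per sample [10, 11]. We know of no earlier polynomial-time guarantee with $K^{2-\Omega(1)}$ users for $\alpha_0=K$.

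Low-degree polynomials are a standard proxy for efficient algorithms. The low-degree bounds we know for ICA and related problems [9, 12, 13] rest on the difficulty of distinguishing the data from Gaussian noise. That approach cannot work here. All $K$ hidden coordinates are non-Gaussian, and the norms of the whitened samples already show it. Nor can we reveal all topics but one, since this essentially reveals the last.

We use instead the estimation framework of Schramm and Wein [14]. The closest results are Wein's bound for random tensor decomposition [15] and the dual certificates of Sohn and Wein [16]. For matrix factorization with rank proportional to the dimension, algorithmic barriers have been predicted in statistical physics [17, 18].

Our main new tool is a certificate obtained by expanding the target in the *mean parameters* of an exponential family. Every user who appears only once or twice in a term of this expansion cancels exactly. The device is analogous to the skeleton expansions of Luttinger and Ward [19]. Our algorithm combines a contraction from tensor PCA [20] with the Gaussian rounding of [21, 22].

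Section 2 describes the model and the algorithm, and Section 3 states its guarantees. Section 4 gives the lower bounds. The main proofs are in the appendix.

## 2. Latent Variable Model

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, and $K$ exceeds an absolute constant. The norm $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Generative Model

There are $N$ users and $D$ items. The topic matrix $O=[\mu_1|\cdots|\mu_K]\in\mathbb R_{\ge0}^{D\times K}$ has rank $K$ and smallest singular value $\sigma$. Fix $1\le\alpha_0\le K$ and a click rate $\rho>0$, and put $a=\alpha_0/K$. Independently for each user $u$,

$$
\gamma_{uk}\sim\mathrm{Gamma}(a,1),\qquad y_u=O\gamma_u,\qquad X_{ui}\sim\mathrm{Poisson}(\rho\,y_{ui}). \tag{1}
$$

The weights $\gamma_{uk}$ are independent, and the counts are independent given the weights. We observe $X$ and know $K,\alpha_0,\rho$. The value $\rho=\infty$ means that $y_u$ itself is observed.

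If the columns of $O$ sum to one, this is PLSI with $P[h=k\mid u]=\gamma_{uk}/\sum_l\gamma_{ul}$. These proportions are $\mathrm{Dirichlet}(a,\dots,a)$, and the history length is negative binomial with mean $\rho\alpha_0$.

Define the standardized weights

$$
x_{uk}=\kappa(\gamma_{uk}-a),\qquad \kappa=\sqrt{K/\alpha_0}\in[1,\sqrt K].
$$

They have mean zero, and their $j$th cumulant is $(j-1)!\,\kappa^{j-2}$ for $j\ge2$.

We call estimates $\hat\mu_1,\dots,\hat\mu_K$ **$\varepsilon$-accurate** if, after relabelling,

$$
\hat\mu_k=O(e_k+\delta_k)+r_k,\qquad \|\delta_k\|+\|r_k\|/\sigma\le\varepsilon\quad\text{for all }k.
$$

This measures error in whitened coordinates. It implies $\|\hat\mu_k-\mu_k\|\le\varepsilon\|O\|$.

### 2.2 Parameter Extraction

We group the users in triples. A triple $(u,u',u'')$ gives the *contrast*

$$
\tilde y=\frac{\kappa}{\rho\sqrt6}\,(2X_u-X_{u'}-X_{u''})=O\xi+\text{noise},\qquad \xi=\frac{2x_u-x_{u'}-x_{u''}}{\sqrt6}.
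$$

The coordinates of $\xi$ are independent, with mean zero, variance one and third moment $\lambda=2\kappa/\sqrt6$.

After whitening, a contrast becomes $z\approx V\xi$ for an unknown orthogonal matrix $V=[v_1|\cdots|v_K]$. Its third moment is approximately $\lambda\sum_kv_k^{\otimes3}$. With few users, the empirical third moment is too noisy for the guarantee of [6] to apply. We therefore contract two independent copies of it.

For two batches $\mathcal U,\mathcal U'$ of $n$ whitened contrasts, define a linear map on $K\times K$ matrices by

$$
M[G]=\frac1{\lambda^2n^2}\sum_{u\in\mathcal U}\sum_{v\in\mathcal U'}\langle z_u,z_v\rangle\,(z_u^\top Gz_v)\,z_uz_v^\top. \tag{2}
$$

Norms of such maps are taken from Frobenius norm to Frobenius norm. We will show that $M$ is close to the projection

$$
P[G]=\sum_k(v_k^\top Gv_k)\,v_kv_k^\top .
$$

To extract the $v_k$, we first find a linear map $M'$ such that, with $A_{ij}=M'[e_ie_j^\top]$,

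$$
\|M'-M\|\le2\eta,\qquad \sum_{i,j}A_{ij}A_{ij}^\top\preceq2I,\qquad \sum_{i,j}A_{ij}^\top A_{ij}\preceq2I. \tag{3}
$$

Here $\eta=c\varepsilon$ for a small constant $c$. This is a semidefinite program. The map $P$ is strictly feasible whenever $\|M-P\|\le\eta$.

**Algorithm 1.** *Input: four batches of $n$ contrasts.*

1. Let $(\Omega,\Sigma)$ be the top $K$ eigenvectors and eigenvalues of $\frac1n\sum\tilde y\tilde y^\top$ over batch 1. Put $W=\Sigma^{-1/2}\Omega^\top$, and set $z=W\tilde y$ in the other batches.
2. Form $M$ from batches 2 and 3, and solve (3).
3. Repeat $K^C$ times. Draw a standard Gaussian matrix $G$, and let $w$ be the top left singular vector of $M'[G]$. If $\|M[ww^\top]\|\ge3/4$, record the top left singular vector of $M[ww^\top]$.
4. Keep a maximal set of recorded vectors whose pairwise inner products are at most $1/2$ in absolute value.
5. Choose the sign of each kept vector $\hat v_k$ so that $\sum\langle z,\hat v_k\rangle^3>0$ over batch 4. Output $\hat\mu_k=W^\dagger\hat v_k$.

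### 2.3 User Personalization

Topics have no canonical order, so a lower bound needs a target that ignores their labels. We use the *three-way affinity* of users 1, 2 and 3:

$$
t=\sum_{k=1}^Kx_{1k}x_{2k}x_{3k},\qquad \mathbb Et=0,\quad \mathbb Et^2=K. \tag{4}
$$

Up to scale, this is the whitened third central moment evaluated at the three users. Whitening alone reveals pairwise affinities, because they are invariant under rotations. The three-way affinity is not invariant, but accurate topics reveal it.

**Proposition 1.** *Let $\rho=\infty$ and $1/K\le\varepsilon\le1/2$. Suppose we have $\varepsilon$-accurate topics and $\varepsilon^{-2}K(\ln K)^C$ training users, jointly independent of users 1, 2, 3. Then a predictor $\hat t$ can be computed in polynomial time such that, with probability at least $0.9$ over the training users, $\mathbb E(\hat t-t)^2\le C\varepsilon^2K$. The expectation is over users 1, 2, 3.*

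## 3. Implementation Detail

After whitening, all computations take place in dimension polynomial in $K$. We count arithmetic operations and charge the usual polynomial cost for singular value decompositions. The slack in (3) permits an approximate solution. The exponent in Step 3 is large, and we have not optimized it.

We assume long histories, in the sense that

$$
\rho\,\sigma^2\ge K^{70}\max_k\|\mu_k\|_1. \tag{5}
$$

This exponent is also unoptimized. The condition serves only to make the click noise negligible. Neither (5) nor our bounds on $N$ depend explicitly on $D$.

### 3.1 Convergence Bounds

**Theorem 1.** *Assume (1) and (5), and let $1/K\le\varepsilon\le1/2$. If*

$$
N\ge\varepsilon^{-2}\,(K+\alpha_0\sqrt K)\,(\ln K)^C,
$$

*then Algorithm 1 returns $\varepsilon$-accurate topics with probability at least $0.9$, in time polynomial in $K$ and $D$.*

**Theorem 2.** *Under the same assumptions on the model and on $\varepsilon$, an exhaustive search returns $\varepsilon$-accurate topics with probability at least $0.9$ whenever $N\ge\varepsilon^{-4}K(\ln K)^C$.*

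Appendices A–C prove these theorems and Proposition 1.

## 4. Lower Bounds

We first state a result for general random factors. Let $\nu$ be a distribution with mean zero, variance one and moments $m_j$. Suppose that for some $\kappa\ge1$ and some integer $q\ge3$:

- **(A1)** $|m_j|\le j!\,\kappa^{j-2}$ for all $j\ge2$.
- **(A2)** $\Delta:=m_4-m_3^2-1\ge\kappa^2/2$.
- **(A3)** The moments of order less than $q$ are those of a standard Gaussian.

Let $(x_{uk})$ be an $R\times K$ matrix of independent draws from $\nu$, with $R\ge3$. Put $x_{0k}=1$. The observation $Y$ consists of the exact Gram matrix and the row sums:

$$
Y_{uv}=\sum_kx_{uk}x_{vk},\qquad 0\le u\le v\le R,\quad v\ge1.
$$

With $t$ as in (4), we say that **degree $L$ fails** on given data if every polynomial $F$ of degree at most $L$ in those data satisfies

$$
(\mathbb E[Ft])^2\le K^{-1/2}\,\mathbb EF^2\;\mathbb Et^2.
$$

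In that case $\mathbb E(F-t)^2\ge(1-K^{-1/2})\,\mathbb Et^2$, so $F$ is asymptotically no better than predicting zero.

**Theorem 3.** *Assume (A1)–(A3), and let $L\ge1$. Degree $L$ fails on $Y$ if*

$$
\beta:=\max\left\{\frac{\kappa^2}{\sqrt K},\ \left(\frac{R\,\kappa^{2(q-2)}}{K^{q/2}}\right)^{1/q}\right\}\le(2L)^{-C}.
$$

Appendix D contains the proof.

The standardized Gamma law satisfies the assumptions with $q=3$. By the moment–cumulant formula, $m_j$ is the sum of $\kappa^{j-2\,\#\mathrm{cycles}}$ over the derangements of $j$ points, which gives (A1). Also $\Delta=2+2\kappa^2$. For this law, the hypothesis of Theorem 3 holds whenever

$$
\max(R,K)\le\alpha_0\sqrt K/(2L)^C. \tag{6}
$$

Click noise does not help a polynomial. If $F(X)$ has degree at most $L$, then $\mathbb E[F\mid O,\gamma]$ is a polynomial of degree at most $L$ in the $y_u$. It has the same inner product with $t$ and no larger second moment. It therefore suffices to treat $\rho=\infty$ below.

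### 4.1 Latent Dirichlet Allocation

Take $D=K$. Let $V$ be uniform among the orthogonal matrices with $V\mathbf1=\mathbf1$, and set

$$
O=\Big(1-\frac1{2K}\Big)\frac{\mathbf1\mathbf1^\top}K+\frac V{2K}. \tag{7}
$$

The columns of $O$ are probability vectors, and $\sigma=1/(2K)$.

**Corollary 1.** *For the topics (7) and every $\rho\in(0,\infty]$, degree $L$ fails on the click log if $N+K\le\alpha_0\sqrt K/(2L)^C$.*

*Proof.* Averaging $F$ over $V$ preserves $\mathbb E[Ft]$ and does not increase $\mathbb EF^2$. The average is a polynomial in the $\gamma_u$ that is invariant under the orthogonal group of $\mathbf1^\perp$. By the first fundamental theorem of invariant theory, it is a polynomial of degree at most $L$ in the quantities $\langle\gamma_u,\mathbf1\rangle$ and $\langle\gamma_u,\gamma_v\rangle$. These are affine functions of $Y$. Apply (6) with $R=N$. ∎

For example, let $\alpha_0=K^b$ and $N=K^r$ with $1<r<b+\frac12$, and assume (5). The topics can then be recovered by Theorem 2, yet polynomials of degree $K^{c(b+1/2-r)}$ fail for large $K$. For $r>\max(1,b+\frac12)$, Theorem 1 recovers them in polynomial time.

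### 4.2 Poisson and Nonnegative Matrix Factorization

The barrier also holds when the topics come from the same prior as the users.

**Corollary 2.** *Let $D\ge K$ and let the entries of $O$ be independent $\mathrm{Gamma}(a,1)$ variables. For every $\rho\in(0,\infty]$, degree $L$ fails on the click log if $N+D\le\alpha_0\sqrt K/(2L)^C$.*

*Proof.* Stack the standardized user weights and item weights into one matrix with $R=N+D$ rows. Each $y_{ui}$ is an affine function of $Y$, so (6) applies. ∎

With $a=1$ and $N=D=n$, the data form an $n\times n$ product of two factors with independent exponential entries. Up to logarithms, exhaustive search recovers accurate topics until rank $n$, and Algorithm 1 does so until rank $n^{2/3}$. For fixed $\delta>0$, polynomials of degree $n^{c\delta}$ fail at ranks between $n^{2/3+\delta}$ and $n$.

### 4.3 Dictionary Learning and ICA

Suppose we observe $Vx_1,\dots,Vx_N$ for a uniformly random orthogonal matrix $V$.

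**Corollary 3.** *If the $x_{uk}$ are standardized Bernoulli–Gaussian variables with $s$ nonzeros per sample on average, then degree $L$ fails when $N+K\le s^2/(2L)^C$. If they are uniform on $[-\sqrt3,\sqrt3]$, then degree $L$ fails when $N+K\le K^2/(2L)^C$.*

*Proof.* Average over $V$ as in Corollary 1. Apply Theorem 3 with $q=4$, taking $\kappa^2=K/s$ in the first case and $\kappa=1$ in the second. The values of $\Delta$ are $3\kappa^2-1$ and $4/5$. ∎

At nearly linear sample size, the sparsity $\sqrt K$ reached in [10, 11] is therefore a low-degree barrier, up to logarithms.

## 5. Conclusion

For long histories and a known symmetric prior with $1\le\alpha_0\le K$, a moment method needs only $\tilde O(K+\alpha_0\sqrt K)$ users. When users have few interests, this is close to the number needed just to span the topics. When they have many, $\tilde O(K)$ users still contain enough information, but low-degree polynomials cannot extract it until there are about $\alpha_0\sqrt K$.

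The lower bound is unconditional for polynomials. For general polynomial-time algorithms it is evidence and not a proof. Our algorithmic guarantees use counts and long histories. The corresponding thresholds for short or binarized histories remain open.

## References

1. S. Dasgupta. Fast collaborative filtering from implicit feedback with provable guarantees. arXiv:1511.00792.
2. T. Hofmann. Probabilistic latent semantic indexing. SIGIR, 1999.
3. D. Blei, A. Ng, M. Jordan. Latent Dirichlet allocation. JMLR, 2003.
4. P. Gopalan, J. Hofman, D. Blei. Scalable recommendation with hierarchical Poisson factorization. UAI, 2015.
5. A. Anandkumar, D. Foster, D. Hsu, S. Kakade, Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. arXiv:1204.6703.
6. A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. arXiv:1210.7559.
7. S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. arXiv:1204.1956.
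8. J. Anderson, N. Goyal, L. Rademacher. Efficient learning of simplices. COLT, 2013.
9. A. Auddy, M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. Annals of Statistics, 2025.
10. D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
11. R. Adamczak. A note on the sample complexity of the Er-SpUD algorithm. JMLR, 2016.
12. R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
13. C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv preprint, 2021.
14. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.
15. A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. STOC, 2023.
16. Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.
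17. G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. Journal of Statistical Physics, 2024.
18. J. Barbier, F. Camilli, J. Ko, K. Okajima. Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. Physical Review X, 2025.
19. J. Luttinger, J. Ward. Ground-state energy of a many-fermion system II. Physical Review, 1960.
20. S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.
21. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
22. T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
23. O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. Advances in Mathematics, 2007.
24. J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
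25. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A. Tail Inequalities

We discard surplus users, so the batch size satisfies $K(\ln K)^C\le n\le K^6$. Call an event *overwhelming* if it fails with probability at most $Ce^{-c(\ln K)^2}$. Write $Z\lesssim b$ if $Z\le(\ln K)^Cb$ on an overwhelming event. Polynomially many such bounds can be imposed at once.

The $j$th cumulant of $\xi_k$ has absolute value at most $(j-1)!\,\kappa^{j-2}$. For fixed $h$ and $|s|\kappa\|h\|_\infty<1$, summing the cumulant series gives

$$
\ln\mathbb Ee^{s\langle\xi,h\rangle}\le\frac{s^2\|h\|^2}{2(1-|s|\kappa\|h\|_\infty)}.
$$

Consequently, for every $r>0$,

$$
\Pr\big[\,|\langle\xi,h\rangle|>\|h\|\sqrt{2r}+\kappa\|h\|_\infty r\,\big]\le2e^{-r}. \tag{8}
$$

In particular $\|\xi\|_\infty\lesssim\kappa$. Bernstein's inequality for the truncated squares $\xi_k^2$ then gives $\|\xi\|^2\lesssim K+\kappa^2\le2K$.

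**Lemma 1.** *Let $A(\xi)$ be a symmetric matrix of order at most $K$, with $\|A(\xi)\|\le K^C(1+\|\xi\|)$ always and $\|A(\xi)\|\lesssim b$ for some $b\ge1$. For $n$ independent copies of $\xi$,*

$$
\Big\|\frac1n\sum_u\xi_u\xi_u^\top\otimes A(\xi_u)-\mathbb E\big[\xi\xi^\top\otimes A(\xi)\big]\Big\|\lesssim b\sqrt{K/n}.
$$

*Proof.* Set each summand to zero unless its bounds on $\|\xi\|^2$ and $\|A(\xi)\|$ hold. On an overwhelming event this changes no summand. By Cauchy–Schwarz, it changes the mean by less than any fixed power of $1/K$.

A truncated summand $Z$ satisfies

$$
\|Z\|\le(\ln K)^CKb,\qquad Z^2\preceq(\ln K)^CKb^2\,\xi\xi^\top\otimes I.
$$

Since $\mathbb E\xi\xi^\top=I$, the matrix Bernstein inequality [24] bounds the deviation by $b\sqrt{K/n}+bK/n$, up to logarithms. Finally, $n\ge K$. ∎

## Appendix B. Matrix and Tensor Norms

**Click noise.** By (5),

$$
\mathbb E\|X_u/\rho-y_u\|^2\le\alpha_0\max_k\|\mu_k\|_1/\rho\le\sigma^2K^{-69}.
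$$

By Markov's inequality, with probability at least $0.99$ all contrasts satisfy $\|\tilde y-O\xi\|\le\sigma K^{-29}$.

**Lemma 2.** *Let $B=WO$. Suppose the noise bound holds in batch 1. On an overwhelming event, there is an orthogonal matrix $V$, determined by batch 1, such that*

$$
\|W\|\le2/\sigma,\qquad\|B-V\|\le\delta,\qquad W^\dagger=O(V^\top+E_1)+E_2,
$$

*where $\delta=(\ln K)^C\sqrt{K/n}$, $\|E_1\|\le\delta$ and $\|E_2\|\le\sigma K^{-29}$.*

*Proof.* Write the matrix of contrasts, divided by $\sqrt n$, as $S=O\Xi+E$, where $\|E\|\le\sigma K^{-29}$. Lemma 1 with $A=1$ gives $\|\Xi\Xi^\top-I\|\lesssim\sqrt{K/n}$. Hence $\sigma_K(S)\ge\sigma/2$ and $\|W\|\le2/\sigma$.

The matrix $Q=WS=B\Xi+WE$ has orthonormal rows, and $\|WE\|\le2K^{-29}$. So every singular value of $B$ differs from one by $\lesssim\sqrt{K/n}$. Take $V$ to be the polar factor of $B$.

Lastly, $W^\dagger=SQ^\top=O\,\Xi Q^\top+EQ^\top$, and $\Xi Q^\top=B^{-1}(I-WEQ^\top)$. ∎

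We now condition on batch 1. Every other whitened contrast is within $2K^{-29}$ of $B\xi$, and $\|B\xi\|\le K$ overwhelmingly. Replacing $z$ by $B\xi$ changes (2), and the cubic averages used below, by at most $K^{-20}$. We make this replacement from here on.

For one batch, put $T(h)=\frac1n\sum_v\langle\xi_v,h\rangle\,\xi_v\xi_v^\top$. Its mean is $\lambda\operatorname{diag}(h)$. For fixed $h$ with $\|h\|\le K$, Lemma 1 and (8) give

$$
\|T(h)-\lambda\operatorname{diag}(h)\|\lesssim(1+\|h\|+\kappa\|h\|_\infty)\sqrt{K/n}. \tag{9}
$$

**Lemma 3.** $\ \|M-P\|\lesssim\sqrt{K/n}+\alpha_0\sqrt K/n$.

*Proof.* Let $\Gamma=B^\top B$, so that $\|\Gamma-I\|\le3\delta$. Form $T$ from batch 3. As a $K^2\times K^2$ matrix,

$$
M=\lambda^{-2}(B\otimes B)\,M_0\,(B\otimes B)^\top,\qquad M_0=\frac1n\sum_{u\in\text{batch }2}\xi_u\xi_u^\top\otimes T(\Gamma\xi_u).
$$

For $\xi$ independent of batch 3, we have $\|\Gamma\xi\|\lesssim\sqrt K$. Applying (8) to the rows of $\Gamma$ gives $\|\Gamma\xi\|_\infty\lesssim\kappa$. By (9),

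$$
\|T(\Gamma\xi)\|\lesssim\kappa^2+K/\sqrt n.
$$

By Markov's inequality, this bound still holds overwhelmingly after conditioning on batch 3, for an overwhelming set of such batches. Lemma 1, applied to batch 2, now yields

$$
\Big\|M_0-\lambda\sum_ke_ke_k^\top\otimes T(\Gamma e_k)\Big\|\lesssim\kappa^2\sqrt{K/n}+K^{3/2}/n.
$$

The subtracted matrix is block diagonal. By (9), $\|T(\Gamma e_k)-\lambda e_ke_k^\top\|\lesssim\kappa\sqrt{K/n}$ for every $k$. Divide by $\lambda^2=2K/(3\alpha_0)$ and use $\|B-V\|\le\delta$. ∎

The next lemma adapts a chaining argument of Guédon and Rudelson [23].

**Lemma 4.** *Let $\Lambda=\kappa(\ln K)^3$, and let $g(s)$ be the cube of $s$ after clipping $s$ to $[-\Lambda,\Lambda]$. With probability at least $0.99$,*

$$
\sup_{\|h\|\le2}\Big|\frac1{\lambda n}\sum_ug(\langle\xi_u,h\rangle)-\sum_kh_k^3\Big|\le(\ln K)^C\sqrt{K/n}.
$$

*Proof.* By (8), clipping changes $\mathbb E\langle\xi,h\rangle^3=\lambda\sum_kh_k^3$ negligibly, uniformly in $h$. By symmetrization and Markov's inequality, it suffices to bound the expected supremum of $|\sum_u\epsilon_ug(\langle\xi_u,h\rangle)|$, where the $\epsilon_u$ are random signs.

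Condition on $\Xi=[\xi_1|\cdots|\xi_n]$. Put $|h|_\Xi=\max_u|\langle\xi_u,h\rangle|$ and $b=\max_u\|\xi_u\|$. We have

$$
|g(s)-g(s')|\le3\Lambda\max(|s|,|s'|)\,|s-s'|.
$$

So the process is subgaussian for the metric $9\Lambda\|\Xi\|\,|h-h'|_\Xi$.

The dual Sudakov inequality [25] and a volume argument bound the logarithm of the covering number of the ball, at radius $r$ in $|\cdot|_\Xi$, by

$$
C\min\{\,b^2\ln(2n)/r^2,\ K\ln(1+4b/r)\,\}.
$$

Split Dudley's entropy integral at $r=b/\sqrt K$. This bounds the conditional expected supremum by $(\ln K)^C\Lambda\|\Xi\|\,b$.

Finally, $\|\Xi\|\,b\lesssim\sqrt{nK}$, and this product has a polynomially bounded second moment. Its expectation is thus at most $(\ln K)^C\sqrt{nK}$. Divide by $\lambda n$. ∎

## Appendix C. Bounds on the Parameters

**Proof of Theorem 1.** By Lemmas 2 and 3, the assumed number of users gives $\delta\le\eta$ and $\|M-P\|\le\eta$. Hence (3) is feasible, and $\|M'-P\|\le3\eta$.

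*Every recorded vector is accurate.* The matrix $M[ww^\top]$ is within $\eta$ of $\sum_k\langle w,v_k\rangle^2v_kv_k^\top$. If the test in Step 3 passes, one coefficient is at least $3/4-\eta$ and all others are at most $1/4+\eta$. By Wedin's perturbation theorem, the recorded vector is within $C\eta$ of some $\pm v_k$.

*Every topic is recorded.* Fix $k$ and write $G=g\,v_kv_k^\top+G'$, where the standard normal variable $g$ is independent of $G'$. Jensen's inequality, the constraints (3) and the matrix Gaussian series bound [24] give

$$
\mathbb E\|M'[G']\|\le\mathbb E\|M'[G]\|\le2\sqrt{\ln2K}.
$$

With probability at least $K^{-C}$, both $\|M'[G']\|\le4\sqrt{\ln2K}$ and $g\ge400\sqrt{\ln2K}$. In that case

$$
\|M'[G]/g-v_kv_k^\top\|\le3\eta+0.01\le0.02.
$$

It follows that $|\langle w,v_k\rangle|\ge0.96$, so the test passes and topic $k$ is recorded. Polynomially many repetitions record all topics.

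Step 4 therefore keeps exactly one vector per topic. Apply (9) to batch 4 with $h=B^\top\hat v_k$. The average of $\langle z,\hat v_k\rangle^3$ is $h^\top T(h)h=\pm\lambda(1+O(\eta))$, with the sign of $\langle\hat v_k,v_k\rangle$. So Step 5 chooses every sign correctly.

By Lemma 2, $W^\dagger\hat v_k=O(e_k+\delta_k)+r_k$ with $\|\delta_k\|\le C\eta$ and $\|r_k\|\le\sigma K^{-29}$. This is $\varepsilon$-accurate when the constant in $\eta=c\varepsilon$ is small enough. ∎

**Proof of Theorem 2.** Whiten as before, and now put $\eta=c\varepsilon^2$. On a second batch, with $g$ as in Lemma 4, define

$$
\Phi(w)=\frac1{\lambda n}\sum_ug(\langle z_u,w\rangle).
$$

By Lemmas 2 and 4, $\Phi$ is within $\eta$ of $\sum_k\langle w,v_k\rangle^3$ on the whole unit sphere. Search an $\eta$-net of the sphere for points with $\Phi(w)\ge1-4\eta$.

The cubic is 3-Lipschitz, so the net point nearest to each $v_k$ is accepted. Conversely, any accepted point satisfies

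$$
\max_k\langle w,v_k\rangle\ge\sum_k\langle w,v_k\rangle^3\ge1-5\eta.
$$

It is therefore within $\sqrt{10\eta}$ of some $v_k$. Remove duplicates as in Step 4 and apply $W^\dagger$. ∎

**Proof of Proposition 1.** Compute $W$ and the mean profile $\bar y$ from the training users. Let $\bar x$ be the mean of their standardized weights. With probability at least $0.9$, we have $\|W\|\le2/\sigma$, $\|B-V\|\le\varepsilon$ and $\|\bar x\|\le\varepsilon$. Then $\|W\hat\mu_k-v_k\|\le C\varepsilon$ for all $k$.

Let $\hat V$ be the orthogonal matrix nearest to $[W\hat\mu_1|\cdots|W\hat\mu_K]$ in Frobenius norm. It satisfies $\|\hat V-V\|_F\le C\varepsilon\sqrt K$. Define $\mathcal T=\sum_kv_k^{\otimes3}$, define $\hat{\mathcal T}$ likewise from $\hat V$, and put $Q=\hat V^\top V$. Since

$$
\sum_lQ_{kl}^3\ge Q_{kk}^3-(1-Q_{kk}^2)\ge1-5(1-Q_{kk}),
$$

we obtain $\|\hat{\mathcal T}-\mathcal T\|_F^2\le5\|\hat V-V\|_F^2\le C\varepsilon^2K$.

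For $u=1,2,3$, let $z_u=\kappa W(y_u-\bar y)=B(x_u-\bar x)$. Predict $\hat t=\hat{\mathcal T}(z_1,z_2,z_3)$. The target is $t=\mathcal T(Vx_1,Vx_2,Vx_3)$, and $z_u-Vx_u$ has second moment matrix at most $C\varepsilon^2I$.

If independent vectors $a_i$ have second moment matrices at most $b_iI$, then every tensor $\mathcal S$ satisfies $\mathbb E\,\mathcal S(a_1,a_2,a_3)^2\le b_1b_2b_3\|\mathcal S\|_F^2$. Replacing the three arguments one at a time, and then the tensor, proves the claim. ∎

## Appendix D. Bounds on Low-Degree Polynomials

We construct a random variable $U$ of small variance that has the same inner product as $t$ with every polynomial of degree at most $L$ in $Y$. All power series are formal, so no question of convergence arises.

### D.1 Mean Parameters

Let $s\sim\nu^{\otimes R}$ be a generic column, with $s_0=1$. An *edge* is a pair $e=uv$ with $0\le u\le v\le R$ and $v\ge1$. Put

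$$
\phi_{uv}(s)=s_us_v,\qquad\tau(s)=s_1s_2s_3.
$$

If $s^1,\dots,s^K$ are the columns of $x$, then $Y=\sum_k\phi(s^k)$ and $t=\sum_k\tau(s^k)$.

The *rows* are $1,\dots,R$. Rows 1, 2, 3 are *roots*, and the others are *free*. For a list $\mathbf e$ of edges, let $d_u(\mathbf e)$ be the degree of row $u$, counting loops twice. Let $d(\mathbf e)=\sum_{u\ge1}d_u(\mathbf e)$, and let $p(\mathbf e)$ be the number of free rows that $\mathbf e$ meets.

The polynomial $\pi(y)=(y^2-m_3y-1)/\Delta$ is orthogonal to $1$ and $y$ under $\nu$, and $\mathbb E[\pi(y)y^2]=1$. Define

$$
\psi_{uv}=s_us_v\ \ (1\le u<v),\qquad\psi_{uu}=\pi(s_u),\qquad\psi_{0u}=s_u-m_3\pi(s_u).
$$

Then $\mathbb E\psi_f=0$ and $\mathbb E[\psi_f\phi_e]=\mathbf 1\{e=f\}$. The covariance of $\psi$ is block diagonal, with blocks of order at most two. By (A1) and (A2), $\mathbb E\psi_{uu}^2=1/\Delta\le2$ and $\mathbb E\psi_{0u}^2=1+m_3^2/\Delta\le73$. Hence

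$$
\operatorname{Cov}(\psi)\preceq75I. \tag{10}
$$

Introduce a variable $\theta_e$ for each edge. For a polynomial $g(s)$, define

$$
Z(\theta)=\mathbb Ee^{\langle\theta,\phi\rangle},\qquad\mathbb E_\theta g=\frac{\mathbb E[g\,e^{\langle\theta,\phi\rangle}]}{Z(\theta)},\qquad\zeta(\theta)=\mathbb E_\theta\psi.
$$

We have $\zeta(\theta)=\theta+{}$terms of higher order, so this substitution is invertible. There is thus a unique power series $H$ with

$$
H(\zeta(\theta))=\mathbb E_\theta\tau,\qquad H(\zeta)=\sum_{j\ge1}\frac1{j!}\langle w_j,\zeta^{\otimes j}\rangle. \tag{11}
$$

The $w_j$ are symmetric tensors, with entries $w(\mathbf e)$ indexed by lists of $j$ edges. They depend only on $\nu$ and $R$.

Write $(K)_j=K(K-1)\cdots(K-j+1)$.

**Lemma 5.** *If $F$ has degree at most $L\le K$, then*

$$
(\mathbb E[F(Y)\,t])^2\le\mathbb EF(Y)^2\cdot K^2\sum_{j=1}^L\frac{75^j\,\|w_j\|_F^2}{j!\,(K)_j}.
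$$

*Proof.* Define

$$
U=K\sum_{j=1}^L\frac1{(K)_j}\sum_{k_1<\dots<k_j}\big\langle w_j,\ \psi(s^{k_1})\otimes\cdots\otimes\psi(s^{k_j})\big\rangle.
$$

Independence of the columns gives

$$
\mathbb E[Ue^{\langle\theta,Y\rangle}]=KZ(\theta)^K\sum_{j=1}^L\frac{\langle w_j,\zeta(\theta)^{\otimes j}\rangle}{j!},\qquad\mathbb E[te^{\langle\theta,Y\rangle}]=KZ(\theta)^K\,\mathbb E_\theta\tau.
$$

By (11), these series agree through degree $L$. Therefore $\mathbb E[Ft]=\mathbb E[FU]$.

Terms of $U$ that use different sets of columns are orthogonal, because $\mathbb E\psi=0$. By (10), each of the $\binom Kj$ inner products of order $j$ has second moment at most $75^j\|w_j\|_F^2$. Cauchy–Schwarz completes the proof. ∎

### D.2 Cancellation

**Lemma 6.** *If $w(\mathbf e)\ne0$, then every root has degree at least one in $\mathbf e$, and every free row has degree zero or at least $q$.*

*Proof.* Fix a row $v$. Let $\mathcal I_d$ be the ideal of power series all of whose monomials have degree at least $d$ at $v$.

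If $f$ meets $v$, then $\psi_f$ has mean zero over $s_v$. If $f=vv$, it is also orthogonal to $s_v$. Consequently

$$
\zeta_f\in\mathcal I_{d_v(f)}. \tag{12}
$$

So the substitution $G\mapsto G\circ\zeta$ maps $\mathcal I_d$ into itself. After truncation at any total degree, this substitution is a linear bijection of a finite-dimensional space. It therefore maps the truncation of $\mathcal I_d$ onto itself, and we conclude that

$$
G\circ\zeta\in\mathcal I_d\quad\Longrightarrow\quad G\in\mathcal I_d. \tag{13}
$$

If $v$ is a root, then $\tau$ has mean zero over $s_v$. Thus $\mathbb E_\theta\tau\in\mathcal I_1$, and (13) gives $H\in\mathcal I_1$.

Now let $v$ be free. Use primes for the system with row $v$ deleted, and write

$$
\langle\theta,\phi(s)\rangle=\langle\theta',\phi'(s')\rangle+s_v\,\ell(s')+\theta_{vv}s_v^2,
$$

where $\ell$ is affine in $s'$. In the expansion of the exponential, the power of $s_v$ equals the degree at $v$. By (A3), we may therefore replace $s_v$ by a standard Gaussian when computing modulo $\mathcal I_q$. Integrating out this Gaussian gives the factor

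$$
(1-2\theta_{vv})^{-1/2}\exp\left(\frac{\ell(s')^2}{2(1-2\theta_{vv})}\right).
$$

The exponent is again quadratic in $s'$, and factors that do not involve $s'$ cancel on normalization. Hence there is a vector of power series $\theta^*(\theta)$, without constant terms, such that

$$
\mathbb E_\theta g\equiv\mathbb E'_{\theta^*}g\pmod{\mathcal I_q}\qquad\text{for every polynomial }g(s').
$$

Apply this to $\tau$, and to every $\psi_f$ for which $f$ avoids $v$. We obtain

$$
H(\zeta(\theta))\equiv\mathbb E'_{\theta^*}\tau=H'(\zeta'(\theta^*))\equiv H'(\zeta(\theta))\pmod{\mathcal I_q}.
$$

By (13), $H-H'\in\mathcal I_q$. No monomial of $H'$ meets $v$, so the claim follows. ∎

### D.3 Size of the Coefficients

Define $\omega(\mathbf e)=\kappa^{\,d(\mathbf e)-2p(\mathbf e)-3}$.

**Lemma 7.** *Every list $\mathbf e$ of $j$ edges satisfies $|w(\mathbf e)|\le(2j)^{Cj}\,\omega(\mathbf e)$.*

*Proof.* Let $c(\mathbf e)$ and $b_f(\mathbf e)$ be the derivatives at zero of $\mathbb E_\theta\tau$ and $\zeta_f$ along the edges of $\mathbf e$. They are the joint cumulants of $\tau$ and of $\psi_f$, respectively, with $\phi_{e_1},\dots,\phi_{e_j}$.

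For $y\sim\nu$ and $d\ge0$, assumptions (A1) and (A2) give

$$
|\mathbb E[y\cdot y^d]|\le(d+1)!\,\kappa^{d-1},\qquad|\mathbb E[\pi(y)y^d]|\le16(d+2)!\,\kappa^{d-2},
$$

$$
|\mathbb E[(y-m_3\pi(y))\,y^d]|\le97(d+2)!\,\kappa^{d-1}.
$$

Expand each cumulant into moments, and factor each moment over the rows. The partition coefficients and the factorials contribute at most $(2j)^{Cj}$ in total. Since $\kappa\ge1$, the powers of $\kappa$ are bounded row by row:

- A root contributes at most $\kappa^{d_u(\mathbf e)-1}$ to $c(\mathbf e)$.
- A row met by $f$ contributes at most $\kappa^{d_u(\mathbf e)-d_u(f)}$ to $b_f(\mathbf e)$.
- Any other row met by $\mathbf e$ contributes at most $\kappa^{d_u(\mathbf e)-2}$.

Let $r(\mathbf e,f)$ count the free rows met by $\mathbf e$ but not by $f$. We have shown that

$$
|c(\mathbf e)|\le(2j)^{Cj}\omega(\mathbf e),\qquad|b_f(\mathbf e)|\le(2j)^{Cj}\kappa^{\,d(\mathbf e)-d(f)-2r(\mathbf e,f)}. \tag{14}
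$$

By (12), $b_f(\mathbf e)=0$ unless every row met by $f$ is also met by $\mathbf e$. For a single edge, $b_f(e)=\mathbf 1\{e=f\}$.

Differentiating (11) by the chain rule gives

$$
w(\mathbf e)=c(\mathbf e)-\sum_{\mathcal P}\ \sum_{\mathbf f=(f_A)_{A\in\mathcal P}}w(\mathbf f)\prod_{A\in\mathcal P}b_{f_A}(\mathbf e_A). \tag{15}
$$

Here $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$ with fewer than $j$ blocks, and $\mathbf e_A$ is the sublist indexed by the block $A$.

Consider a nonzero term of (15). Each free row met by $\mathbf e$ but not by $\mathbf f$ is counted by some $r(\mathbf e_A,f_A)$. The powers of $\kappa$ in (14) therefore multiply to at most $\omega(\mathbf e)/\omega(\mathbf f)$.

There are at most $j^{2i}$ partitions with $j-i$ blocks. Each has at most $i$ blocks that are not singletons, and their total size is at most $2i$. Each such block allows at most $(2j+1)^2$ choices of $f_A$. A singleton allows one choice and contributes the factor one.

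Put $a_j=\max|w(\mathbf e)|/\omega(\mathbf e)$ over lists of length $j$. For an absolute constant $C_1$, we obtain

$$
a_j\le(2j)^{C_1j}+\sum_{i=1}^{j-1}(2j)^{C_1i}\,a_{j-i}.
$$

Since $\sum_{i\ge1}(2j)^{-2i}<1$, induction gives $a_j\le(2j)^{(C_1+2)j}$. ∎

### D.4 Proof of Theorem 3

The hypothesis implies $L\le K/2$. Hence $(K)_j\ge(K/2)^j$ for $j\le L$.

Consider a list $\mathbf e$ of $j$ edges that meets $p$ free rows and has $w(\mathbf e)\neq0$. By Lemma 6,

$$
3+qp\le d(\mathbf e)\le2j.
$$

In particular $j\ge2$, and $r:=2j-3-qp$ is nonnegative. There are at most $R^p(p+4)^{2j}$ such lists, and each has $\omega(\mathbf e)\le\kappa^{2j-3-2p}$. The powers of $R$, $\kappa$ and $K$ combine as

$$
\frac{R^p\,\kappa^{2(2j-3-2p)}}{K^j}=K^{-3/2}\left(\frac{R\,\kappa^{2(q-2)}}{K^{q/2}}\right)^{p}\left(\frac{\kappa^2}{\sqrt K}\right)^{r}\le K^{-3/2}\beta^{\,2j-3}.
$$

For $j\ge2$ we have $2j-3\ge j/2$. Summing over $p\le j$ and applying Lemmas 5 and 7, we get an absolute constant $C_2$ such that

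$$
(\mathbb E[Ft])^2\le\mathbb EF^2\;\mathbb Et^2\cdot K^{-1/2}\sum_{j=2}^L\Big((2L)^{C_2}\sqrt\beta\Big)^j.
$$

If the constant in the hypothesis is at least $2C_2+2$, then $(2L)^{C_2}\sqrt\beta\le1/2$ and the sum is at most one. ∎
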